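# A Short Proof of Asymptotic Normality for Honest Multivariate Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the variance theorem behind the asymptotic normality of multivariate random forests (Nareklishvili, n.d., Theorem 6.3). We consider honest, regular, random-split trees grown on $s$ observations. The $p$ covariates have a density bounded above and away from zero, and the conditional moments are Lipschitz. Counting dyadic boxes shows that each coordinate of the Hájek projection of a tree has variance at least of order $1/((\log s)^{p-1}\log\log s)$, which improves the bound $1/(\log s)^p$ used in the original proof. The trace limit of the theorem follows if the conditional covariance of the outcomes is uniformly positive definite near the test point. Asymptotic normality follows if, in addition, the squared errors are conditionally uniformly integrable. The original statement omits these two conditions, and we show that neither can be dropped.

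**Keywords:** Random forests, Hájek projection, Asymptotic normality.

**JEL classification:** C14, C31

## 1. Introduction

Many empirical questions concern several conditional means at once, such as the responses of different outcomes to one policy. A random forest can estimate these means together. Inference then requires their joint distribution.

Nareklishvili (n.d.) studies this distribution for forests that average trees over subsamples of size $s=N^\beta$, $\beta<1$, from $N$ observations. Let $T$ be the prediction of a tree and $\dot T$ its Hájek projection, that is, its best approximation by a sum of functions of single observations. The main result of that paper, Theorem 6.3, bounds the entries of the covariance matrices $\mathbb V(T)$ and $\mathbb V(\dot T)$ and concludes that

$$
\frac sN\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\to0. \tag{1.1}
$$

This limit makes the forest asymptotically equivalent to a sum of independent vectors with covariance $\Sigma=(s/N)\mathbb V(\dot T)$. The difficulty is to bound $\mathbb V(\dot T)$ from below, and the original proof imports that bound from Wager and Athey (2018).

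Our first contribution is an elementary proof of the whole result, including the imported bound. There are only $O((\log s)^{p-1})$ boxes that have a vertex at the test point, dyadic side lengths, and a given volume of order $(\log\log s)/s$. With high probability, each holds more observations than a leaf is allowed to hold. The leaf therefore contains none of them, which forces it into the union of slightly enlarged copies of the same boxes. All the weight of the tree then falls on a small nonrandom set, and the Cauchy–Schwarz inequality gives the variance bound.

Our second contribution is to make the statement exact. The limit (1.1) needs a lower bound on the conditional covariance matrix of the outcomes, and a bound on its diagonal is not enough. Normality needs slightly more than second moments. Section 3 gives counterexamples, and Section 5 states the results with the two missing conditions. Remark 1 compares them with the original theorem clause by clause.

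## 2. Related Literature Review

### 2.1. Random Forests

Lin and Jeon (2006) observe that a leaf contains the box spanned by any two of its points, and they base the theory of potential nearest neighbors on this fact. Meinshausen (2006) uses balanced splits and random splitting coordinates to make leaves shrink. We use both ideas.

The closest work is Wager and Athey (2018), which builds on Wager (2014). They obtain a variance bound of order $(\log s)^{-p}$ in three steps. They bound the conditional probability that an observation is a potential nearest neighbor. They use gamma tail asymptotics to measure the region where this probability is not negligible. They then apply Jensen's inequality on that region. Sample splitting requires a further argument, and their bound on the leaf diameter rests on the concentration theory of Wager and Walther (2015). Peng et al. (2019) give an alternative proof for homoskedastic errors and splits that ignore the outcomes, with the weaker order $(\log s)^{-(2p-2)}$ when $p>2$.

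We keep the plan of Wager and Athey (2018): localize the weights, apply a second-moment inequality, and finish with the decomposition of Hoeffding (1948) and Efron and Stein (1981). Three things become simpler.

- A count of boxes replaces the conditional neighbor probabilities and the gamma asymptotics.
- A variance calculation on a fixed grid replaces the concentration theory.
- One identity covers trees with and without sample splitting.

The union of boxes that we use is a step hyperbolic cross, a standard object in approximation theory (Dũng et al., 2018).

### 2.2. Multivariate Outcomes

Li (2020) uses the criterion (1.1) for predictions at several test points. Nareklishvili (n.d.) adapts it to several outcomes and estimates the inverse matrix through determinants. We bound the smallest eigenvalue instead.

Näf et al. (2023) prove a central limit theorem for responses in a Hilbert space, applying the result of Wager and Athey (2018) to linear functionals. They assume a positive conditional variance in every direction and conditional moments of order above two. Their Theorem 5 shows that the covariance of the projection is asymptotically proportional to that of the response, which anticipates the form of (5.1) below.

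## 3. Illustrative Example

Let $X$ be uniform on $[0,1]$, with $\mathbb E(Y\mid X)=0$ and $\mathbb V(Y\mid X=u)=\Gamma(u)$. Split at medians until each leaf holds one observation. At the test point $0$, the tree returns the outcome with the smallest covariate. An observation at $u$ is selected with probability $g(u)=(1-u)^{s-1}$, so $\dot T=\sum_i g(X_i)Y_i$ and

$$
\mathbb V(T)=s\int_0^1 g\,\Gamma\,du,\qquad \mathbb V(\dot T)=s\int_0^1 g^2\,\Gamma\,du .
$$

Our proof shows that the second formula holds in general, up to a negligible error. The example also shows what a general theorem can assert.

**(a) Off-diagonal entries.** If $\Gamma$ is constant, then $\mathbb V(\dot T)=s\Gamma/(2s-1)$. An off-diagonal entry is zero for uncorrelated outcomes and of order one otherwise.

**(b) Positive variances do not imply (1.1).** Let $\eta_1,\eta_2$ be fair random signs, independent of each other and of $X$. Put $f(u)=\max(u-\frac12,0)$ and $Y=(\eta_1,\eta_1+f(X)\eta_2)^\top$. Both conditional variances are Lipschitz and at least one, and $\mathbb V(\dot T)$ is invertible. For $v=(-1,1)^\top$ we have $v^\top\Gamma v=f^2$, and $g\le2^{1-s}$ wherever $f>0$. Hence

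$$
\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\ge\frac{v^\top\mathbb V(T)v}{v^\top\mathbb V(\dot T)v}\ge2^{s-1}.
$$

**(c) Second moments do not imply normality.** Given $X$, let $Y=\pm1/X$ with probability $X^2/2$ each, and $Y=0$ otherwise. Then $\Gamma=1$ and $\Sigma\ge s/(2N)$. The forest $\mathcal F$ is an average of trees, so $\mathbb E|\mathcal F|\le\mathbb E|T|=\mathbb E\min_{i\le s}X_i=1/(s+1)$. Thus $\Sigma^{-1/2}\mathcal F\to0$ in probability whenever $\beta>1/3$.

## 4. Problem Formulation and the Setup

The observations $A_i=(Y_i,X_i)\in\mathbb R^M\times[0,1]^p$ are independent and identically distributed, and $P$ is the law of $X_i$. Fix $M$, $p$ and a test point $x\in[0,1]^p$. Write

$$
\mu(u)=\mathbb E(Y_i\mid X_i=u),\qquad\Gamma(u)=\mathbb V(Y_i\mid X_i=u),\qquad\varepsilon_i=Y_i-\mu(X_i).
$$

A tree receives $A_1,\dots,A_s$ and an independent seed $\xi$. The seed first shuffles the observations, which has no effect on a symmetric tree. It then selects an estimation sample $\mathcal I$ of nonrandom size $n\ge c_0s$, with $c_0>0$ fixed. Sample splitting corresponds to $n=\lfloor s/2\rfloor$, and splitting on covariates alone allows $n=s$.

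Splits are axis-aligned, so each node is a *box*, meaning a product of intervals. Let $L$ be the leaf containing $x$. The prediction is

$$
T=\sum_{i=1}^sS_iY_i,\qquad S_i=\frac{\mathbf 1\{i\in\mathcal I,\ X_i\in L\}}{\#\{j\in\mathcal I:X_j\in L\}}.
$$

The forest $\mathcal F$ is the average of $\bar T=\mathbb E_\xi T$ over all subsamples of size $s$ from $A_1,\dots,A_N$. With $h(A_1)=\mathbb E(T\mid A_1)-\mathbb ET$, both $T$ and $\bar T$ have the Hájek projection

$$
\dot T=\mathbb ET+\sum_{i=1}^sh(A_i).
$$

Set $\Sigma=(s/N)\mathbb V(\dot T)$ and

$$
\nu_s=(\log s)^{p-1}\log\log s .
$$

Throughout, $s\to\infty$, and inequalities are asserted for large $s$. The positive constants $c,C$ do not depend on $s$ or $N$.

## 5. Large Sample Properties

### 5.1. Assumptions

The first four assumptions are Assumptions 6.1–6.4 of Nareklishvili (n.d.). As in Wager and Athey (2018), honesty applies jointly to the estimation outcomes, and regularity refers to the estimation sample.

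**Assumption 5.1 (Honesty).** *Let $\mathcal G$ be generated by $\xi$, all covariates, the outcomes outside $\mathcal I$, and the splits. Given $\mathcal G$, the outcomes $Y_i$, $i\in\mathcal I$, are independent, and each has its conditional law given $X_i$.*

This holds whenever the splits do not use the estimation outcomes.

**Assumption 5.2 (Random Splits).** *For some $\pi\in(0,1]$, given that a node containing $x$ is split and given the splits above it, each coordinate is chosen with probability at least $\pi/p$.*

**Assumption 5.3 (Regularity).** *For fixed $\alpha\in(0,\frac12]$ and $k\ge1$, each child receives at least a fraction $\alpha$ of its parent's estimation observations, and each leaf holds between $k$ and $2k-1$ of them.*

**Assumption 5.4 (Distribution of the Data).** *The density of $X_i$ on $[0,1]^p$ lies in $[a,b]\subset(0,\infty)$. Each outcome has Lipschitz first and second conditional moments, and its conditional variance is bounded away from zero.*

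In particular, $\Gamma$ is bounded. The next two assumptions exclude examples (b) and (c), respectively.

**Assumption 5.5 (Nondegeneracy).** *For some $\lambda>0$, we have $\Gamma(u)\succeq\lambda I_M$ for all $u$ near $x$.*

This follows from Assumption 5.4 when $M=1$. If $\Gamma$ is continuous at $x$, it says only that $\Gamma(x)$ is invertible.

**Assumption 5.6 (Uniform Integrability).** *As $t\to\infty$,*

$$
\omega(t):=\sup_u\mathbb E\big(|\varepsilon_1|^2\,\mathbf 1\{|\varepsilon_1|>t\}\mid X_1=u\big)\to0 .
$$

Bounded outcomes suffice, and so does a bounded conditional moment of any order above two. This assumption is used only for normality.

### 5.2. Consistency and Asymptotic Normality

We need two facts about the leaf. It lies in a small nonrandom set, and its diameter is small.

**Lemma 5.1.** *Under Assumptions 5.3 and 5.4, there are nonrandom sets $H=H_s$ with $\mathbb P(L\subseteq H)\to1$ and $sP(H)\le C\nu_s$.*

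*Proof.* See Appendix 8.1. ■

**Lemma 5.2.** *Under Assumptions 5.2–5.4, $\mathbb E[\operatorname{diam}(L)^2]\le Cs^{-2\gamma}$ for some $\gamma>0$.*

*Proof.* See Appendix 8.2. ■

**Theorem 5.3.** *Let Assumptions 5.1–5.4 hold.*

*(i) The entries of $\mathbb V(T)$ and $\mathbb V(\bar T)$ are bounded, and the diagonal of $\mathbb V(T)$ is bounded away from zero.*

*(ii) There are numbers $\kappa_s\in[c/\nu_s,C]$ and probability measures $Q_s$, converging weakly to the point mass at $x$, such that*

$$
\mathbb V(\dot T)=\kappa_s\Big(\int\Gamma\,dQ_s+o(1)\Big). \tag{5.1}
$$

*Hence $|\mathbb V(\dot T)_{mm'}|\ge c/\nu_s$ whenever $\Gamma_{mm'}$ has one sign and is bounded away from zero near $x$. This includes every diagonal entry.*

*(iii) If Assumption 5.5 also holds, then $\mathbb V(\dot T)\succeq\frac12\lambda\kappa_sI_M$ and*

$$
\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(\bar T)\big)\le\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\le C\nu_s .
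$$

*Thus (1.1) holds for both $T$ and $\bar T$ whenever $s\nu_s/N\to0$, and in particular for $s\asymp N^\beta$ with any $\beta\in(0,1)$.*

*Proof.* See Appendix 8.3. ■

**Remark 1.** Parts (i)–(iii) correspond to the three clauses of Theorem 6.3 in Nareklishvili (n.d.).

- That paper uses one symbol for $T$ and $\bar T$. The constant lower bound in its first clause must refer to $T$, since Appendix 8.6 shows that $\mathbb V(\bar T)$ can tend to zero.
- Its second clause describes a lower bound for the off-diagonal entries as being $o(1/\log^ps)$. By example (a), these entries admit neither a positive lower bound nor a vanishing upper bound in general. Part (ii) gives their asymptotic form, and a lower bound of larger order than $1/\log^ps$ under the stated sign condition.
- Its third clause is (1.1). By example (b), this can fail without Assumption 5.5 even when the inverse exists.

**Corollary 5.4.** *Under Assumptions 5.1–5.4, $\mathcal F\to\mu(x)$ in mean square if $s/N\to0$. Under Assumptions 5.1–5.6, if $s\nu_s/N\to0$, then*

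$$
\Sigma^{-1/2}(\mathcal F-\mathbb E\mathcal F)\xrightarrow{d}\mathcal N(0,I_M).
$$

*If moreover $s\asymp N^\beta$ with $1/(1+2\gamma)<\beta<1$, then $\mu(x)$ can replace $\mathbb E\mathcal F$.*

*Proof.* See Appendix 8.4. ■

### 5.3. Treatment Effects

Suppose each observation also carries a treatment $D_i\in\{0,1\}$. Let $\mu_z(u)$ and $\Gamma(u,z)$ be the conditional mean and covariance in arm $z$. A causal tree returns the treated mean minus the control mean over the estimation observations in $L$.

**Proposition 5.1.** *Suppose $e_0\le\mathbb P(D_i=1\mid X_i)\le1-e_0$ for some $e_0>0$. Read Assumption 5.1 with $(X_i,D_i)$ in place of $X_i$, and impose the conditions on the outcomes within each arm. In Assumption 5.3, let each leaf hold at least $k$ estimation observations from each arm and fewer than $2k$ from at least one arm. Then Theorem 5.3 and Corollary 5.4 hold for causal trees, with target $\mu_1(x)-\mu_0(x)$. In (5.1), $Q_s$ is a law of $(u,z)$ whose first marginal converges to the point mass at $x$, and the sign condition requires a common sign in both arms.*

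*Proof.* See Appendix 8.5. ■

## 6. Conclusion and Future Directions

The variance theorem for multivariate forests follows from a count of boxes, a bound on the leaf diameter, and one projection identity. The number of outcomes enters only through the smallest eigenvalue of their conditional covariance and through constants.

We have not optimized $\gamma$, which affects only the range of $\beta$ where the bias is negligible. We also do not treat the separate propositions of Nareklishvili (n.d.) on quantiles and products of leaf means. Extending the argument to such nonlinear statistics is a natural next step.

## References

Dũng, D., Temlyakov, V., and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325.

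Li, K. (2020). Asymptotic normality for multivariate random forest estimators. arXiv:2012.03486.

Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101(474):578–590.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999.

Näf, J., Emmenegger, C., Bühlmann, P., and Meinshausen, N. (2023). Confidence and uncertainty assessment for distributional random forests. *Journal of Machine Learning Research*, 24. arXiv:2302.05761.

Nareklishvili, M. (n.d.). Adaptive estimation of partially identified treatment effects. Manuscript, University of Oslo.

Peng, W., Coleman, T., and Mentch, L. (2019). Asymptotic distributions and rates of convergence for random forests via generalized U-statistics. arXiv:1905.10651.

Van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

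Wager, S. (2014). Asymptotic theory for random forests. arXiv:1405.0352.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113(523):1228–1242.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

## 7. Notation

1. $N$, $s$, $n$: sizes of the sample, a subsample, and its estimation part.
2. $L$, $S_i$: the leaf containing $x$ and the weight of observation $i$.
3. $T$, $\bar T$, $\dot T$, $\mathcal F$: the tree, its average over the seed, its projection, and the forest.
4. $P$, $P_n$: the law of $X_i$ and the empirical law of the estimation covariates.
5. $|\cdot|$, $\succeq$: the Euclidean norm and the positive semidefinite order.

## 8. Appendix

### 8.1. Lemma 5.1

*Proof.* Put $t=(2p/(ac_0))\log\log s$ and choose the integer $q$ with $t\le s2^{-q}<2t$. A *shape* is a vector $(q_1,\dots,q_p)$ of nonnegative integers with sum $q$. There are at most $(q+1)^{p-1}\le C(\log s)^{p-1}$ shapes. Define

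$$
H=\bigcup_{\text{shapes}}\big\{u:|u_j-x_j|\le2\cdot2^{-q_j}\text{ for all }j\big\}.
$$

Each set in the union has volume at most $4^p2^{-q}$, so $sP(H)\le C\nu_s$.

A *corner box* is a box in the unit cube with a vertex at $x$ and side lengths $2^{-q_j}$ for some shape. Each shape gives at most $2^p$ corner boxes. The number $Z$ of estimation observations in one of them is binomial, with mean at least $an2^{-q}\ge2p\log\log s$. By Markov's inequality,

$$
\mathbb P(Z<2k)\le4^k\,\mathbb E2^{-Z}\le4^ke^{-\mathbb EZ/2}\le4^k(\log s)^{-p}.
$$

So, with probability at least $1-C/\log s$, every corner box holds at least $2k$ estimation observations. On this event, $L$ contains no corner box.

Now suppose that $L$ contains a point $u\notin H$. Let $q_j$ be the least nonnegative integer with $2^{-q_j}\le|u_j-x_j|$, taking $q_j=\infty$ if $u_j=x_j$. Then $|u_j-x_j|\le2\cdot2^{-q_j}$. If $\sum_jq_j\ge q$, lowering entries until their sum is $q$ would show that $u\in H$. Hence $\sum_jq_j<q$, and raising $q_1$ gives a corner box inside the box spanned by $x$ and $u$. That box lies in $L$, which is impossible on the event above. ■

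### 8.2. Lemma 5.2

*Proof.* Partition the cube into $w^p$ equal cubic cells $W$, where $w=\lceil n^{1/(p+2)}\rceil$. The cells that a box $B$ meets but does not contain have total probability at most $2pb/w$. On each of them, $|P_n(B\cap W)-P(B\cap W)|\le|P_n(W)-P(W)|+P(W)$. Hence every box satisfies

$$
|P_n(B)-P(B)|\le\Delta:=\sum_W|P_n(W)-P(W)|+2pb/w .
$$

Set $\delta=n^{-1/(2p+4)}$. Since $\mathbb E|P_n(W)-P(W)|\le\sqrt{P(W)/n}$, we have $\mathbb E\Delta\le\sqrt{w^p/n}+2pb/w\le C\delta^2$. Thus $\mathbb P(\Delta>\delta/2)\le C\delta$.

Let $d$ be the largest integer with $\alpha^d\ge\delta$, so that $d\ge c\log s$. Every node of depth at most $d$ has empirical mass at least $\delta$. It is therefore split, because $n\delta\ge2k$. On the event $\Delta\le\delta/2$, these nodes satisfy $\frac12P_n\le P\le\frac32P_n$. For a node $B$ of depth less than $d$ and either child $B'$, it follows that

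$$
b\operatorname{vol}(B')\ge P(B')\ge\tfrac\alpha2P_n(B)\ge\tfrac\alpha3P(B)\ge\tfrac{\alpha a}3\operatorname{vol}(B).
$$

Each such split thus removes at least a fraction $\rho=\alpha a/(3b)$ of the side that it cuts.

Let $K_j$ count the splits along coordinate $j$ among the first $d$ splits on the path to $x$. Conditioning on one split at a time gives $\mathbb E(1-\rho)^{K_j}\le(1-\rho\pi/p)^d$. The side lengths $\ell_j\le1$ of $L$ therefore satisfy

$$
\mathbb E[\operatorname{diam}(L)^2]\le\sum_j\mathbb E\ell_j\le p\big(C\delta+(1-\rho\pi/p)^d\big).
$$

Both terms decay as a power of $s$. ■

### 8.3. Theorem 5.3

*Proof.* The weights sum to one, so

$$
T=\mu(x)+\sum_iS_i\varepsilon_i+R,\qquad R=\sum_iS_i\big(\mu(X_i)-\mu(x)\big). \tag{8.1}
$$

The weights and $R$ are $\mathcal G$-measurable, and $|R|\le C\operatorname{diam}(L)$. By Lemma 5.2, $\mathbb E|R|^2\le Cs^{-2\gamma}$.

**Part (i).** Conditioning on $\mathcal G$ gives $\mathbb V(T)=\mathbb E\sum_iS_i^2\,\Gamma(X_i)+\mathbb V(R)$. The claims follow from $1/(2k)\le\sum_iS_i^2\le1$ and $\mathbb V(\bar T)\preceq\mathbb V(T)$.

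**Part (ii).** Let $g(u)=\mathbb E(S_1\mid X_1=u)$ and $\kappa_s=s\int g^2\,dP$. Then $0\le g\le1$ and $s\int g\,dP=1$, so $\kappa_s\le1$. For every measurable set $B$, exchangeability gives

$$
s\int_Bg\,dP=\mathbb E\sum_iS_i\mathbf 1\{X_i\in B\}\ge\mathbb P(L\subseteq B). \tag{8.2}
$$

Take $B=H$. By Lemma 5.1 and the Cauchy–Schwarz inequality,

$$
\tfrac14\le\Big(s\int_Hg\,dP\Big)^2\le\kappa_s\cdot sP(H)\le C\kappa_s\nu_s .
$$

Hence $\kappa_s\ge c/\nu_s$, and in particular $s^{-\gamma}=o(\kappa_s)$.

Define $dQ_s=sg^2\,dP/\kappa_s$. For a fixed neighborhood $U$ of $x$, the bound $g^2\le g$, (8.2) and Lemma 5.2 give

$$
Q_s(U^c)\le\mathbb P(L\not\subseteq U)/\kappa_s=O(s^{-2\gamma}/\kappa_s)\to0 .
$$

Each $S_i$ is $\mathcal G$-measurable and vanishes unless $i\in\mathcal I$. Honesty therefore gives $\mathbb E(S_1\mid A_1)=g(X_1)$, and $\mathbb E(S_i\varepsilon_i\mid\mathcal G,A_1)=0$ for $i\ne1$. Conditioning (8.1) on $A_1$ yields the identity

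$$
h(A_1)=g(X_1)\varepsilon_1+r(A_1),\qquad r(A_1)=\mathbb E(R\mid A_1)-\mathbb ER. \tag{8.3}
$$

The sum $\sum_ir(A_i)$ is an orthogonal projection of $R-\mathbb ER$, so $s\,\mathbb E|r(A_1)|^2\le\mathbb E|R|^2\le Cs^{-2\gamma}$. Also $s\,\mathbb E|g(X_1)\varepsilon_1|^2\le C$. Applying the Cauchy–Schwarz inequality to the cross terms, we obtain

$$
\mathbb V(\dot T)=s\,\mathbb E\big[h(A_1)h(A_1)^\top\big]=s\int g^2\,\Gamma\,dP+O(s^{-\gamma}),
$$

which is (5.1). The bounds on the entries follow because $\Gamma$ is bounded and $Q_s(U)\to1$.

**Part (iii).** Choose $U$ on which $\Gamma\succeq\lambda I_M$. Then (5.1) gives $\mathbb V(\dot T)\succeq\frac12\lambda\kappa_sI_M$. Since $\mathbb V(\bar T)\preceq\mathbb V(T)$,

$$
\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(\bar T)\big)\le\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(T)\big)\le\frac{2\operatorname{tr}\mathbb V(T)}{\lambda\kappa_s}\le C\nu_s .\qquad■
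$$

### 8.4. Corollary 5.4

*Proof.* We use the Hoeffding decomposition (Van der Vaart, 1998, Section 11.4). As a symmetric, square-integrable function of i.i.d. observations, $\bar T$ can be written as

$$
\bar T-\mathbb ET=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}h_{|J|}(A_J),
$$

where $h_1=h$ and each $h_j$ is symmetric and has mean zero in each argument given the others. Terms with different index sets are therefore uncorrelated.

A given set of $j$ indices lies in a fraction $w_j=\binom sj/\binom Nj\le(s/N)^j$ of the subsamples. The part of $\mathcal F$ of order $j$ thus has covariance $w_j^2\binom Nj\mathbb V(h_j)=w_j\binom sj\mathbb V(h_j)$, which is $w_j$ times the corresponding covariance for $\bar T$. Writing $\dot{\mathcal F}=\mathbb ET+(s/N)\sum_{i\le N}h(A_i)$ and summing over $j\ge1$ and over $j\ge2$, we get

$$
\mathbb V(\mathcal F)\preceq\frac sN\mathbb V(\bar T),\qquad\mathbb V(\mathcal F-\dot{\mathcal F})\preceq\Big(\frac sN\Big)^2\mathbb V(\bar T).
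$$

The first bound gives consistency, since $|\mathbb E\mathcal F-\mu(x)|=|\mathbb ER|\le Cs^{-\gamma}$. The second bound and Theorem 5.3(iii) give

$$
\mathbb E\big|\Sigma^{-1/2}(\mathcal F-\dot{\mathcal F})\big|^2\le\frac sN\operatorname{tr}\big(\mathbb V(\dot T)^{-1}\mathbb V(\bar T)\big)\to0 .
$$

The vectors $V_i=(s/N)\Sigma^{-1/2}h(A_i)$ are i.i.d. and centered, and their sum has covariance $I_M$. By the Lindeberg–Feller theorem (Van der Vaart, 1998, Proposition 2.27), the sum converges to $\mathcal N(0,I_M)$ if $N\,\mathbb E[|V_1|^2\mathbf 1\{|V_1|>\eta\}]\to0$ for every $\eta>0$.

We have $|V_1|^2\le2s|h(A_1)|^2/(\lambda\kappa_sN)$. Thus $|V_1|>\eta$ implies $|h(A_1)|>\tau$, where $\tau=\eta\sqrt{\lambda\kappa_sN/(2s)}\to\infty$. The term $r$ in (8.3) is uniformly bounded. For large $N$, this event therefore implies $|h(A_1)|\le2g(X_1)|\varepsilon_1|$ and $|\varepsilon_1|>\tau/2$. Hence

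$$
N\,\mathbb E\big[|V_1|^2\mathbf 1\{|V_1|>\eta\}\big]\le\frac{8s}{\lambda\kappa_s}\,\mathbb E\big[g(X_1)^2\big]\,\omega(\tau/2)=\frac8\lambda\,\omega(\tau/2)\to0 .
$$

Slutsky's theorem gives the normal limit for $\mathcal F$. Finally, $|\Sigma^{-1/2}(\mathbb E\mathcal F-\mu(x))|^2\le CN\nu_s\,s^{-1-2\gamma}$, which vanishes in the stated range of $\beta$. ■

### 8.5. Proposition 5.1

*Proof.* In Lemma 5.1, replace $t$ by $t/e_0$ and take the union bound over both arms. With probability tending to one, every corner box then holds at least $2k$ estimation observations from each arm, so none lies in $L$.

In Lemma 5.2, we must check again that the path to $x$ reaches depth $d$. Apply the grid bound to the measures $B\mapsto\mathbb P(X_i\in B,D_i=z)$. Outside an event of probability at most $C\delta$, both discrepancies are at most $e_0\delta/4$ and $\Delta\le\delta/2$. Every node of depth at most $d$ then has probability at least $\delta/2$. It holds at least $e_0\delta n/4\ge2k$ estimation observations from each arm, and so it is split. The bound on $\mathbb E(1-\rho)^{K_j}$ remains valid with the indicator of reaching depth $d$ inserted, and the lemma follows.

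For the remaining proofs, set $\varepsilon_i=Y_i-\mu_{D_i}(X_i)$. The weights $S_i$ now have sign $2D_i-1$, and their absolute values sum to one within each arm. Thus (8.1) holds with target $\mu_1(x)-\mu_0(x)$ and $R=\sum_iS_i(\mu_{D_i}(X_i)-\mu_{D_i}(x))$. Also $1/(2k)\le\sum_iS_i^2\le2$.

Put $g=\mathbb E(S_1\mid X_1,D_1)$. Since $D_1$ determines the sign of $S_1$, we have $|g|=\mathbb E(|S_1|\mid X_1,D_1)\le1$. Hence $s\,\mathbb E|g|=2$, and (8.2) holds for $|g|/2$. Appendices 8.3 and 8.4 now apply with only the constants changed. ■

### 8.6. Additional Example

We show that $\mathbb V(\bar T)$ can tend to zero under Assumptions 5.1–5.6. Take $p=2$, $M=k=1$, $x=(1,1)$ and $n=s=2^d$. Let $X$ be uniform, and let $Y$ be a fair sign independent of $X$. At a node with $m$ observations, choose the coordinate by a fair coin and cut at the $(m/2)$-th smallest value.

Given the cuts so far, the $m/2$ observations in the upper child are independent and uniform on it. The side that is cut is multiplied by $B_m\sim\operatorname{Beta}(m/2+1,m/2)$. This variable satisfies $\mathbb E(2B_m-1)^2=1/(m+1)$ and $\mathbb E[1/(2B_m)]=1$. Since $|\log y|\le|y-1|/\sqrt y$, we get $\mathbb E|\log(2B_m)|\le(m+1)^{-1/2}$, which is summable over $m=2,4,8,\dots$.

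Let $K\sim\operatorname{Bin}(d,\frac12)$ count the cuts along the first coordinate on the path to $x$. Let $X^*$ be the selected observation and $Z=-\log_2(1-X^*_1)$. Since $X^*$ is uniform in its leaf, the preceding bound gives $\mathbb E|Z-K|\le C$.

Grow a second tree $T'$ on the same data with an independent seed, and define $K'$ and $Z'$ likewise. Then $\mathbb V(\bar T)=\mathbb E(TT')$ is the probability that both trees select the same observation. The counts $K$ and $K'$ are independent, and their point probabilities are $O(d^{-1/2})$. By Markov's inequality,

$$
\mathbb V(\bar T)\le\mathbb P(Z=Z')\le\mathbb P\big(|K-K'|\le d^{1/4}\big)+2Cd^{-1/4}=O(d^{-1/4})\to0 .\qquad■
$$
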